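# NO CONTINUOUS CHOICE OF WEIGHTS MAKES WEIGHTED PATH-FOLLOWING STRONGLY POLYNOMIAL

Claude

*Autonomous unpublished manuscript*

Weights in the logarithmic barrier let an interior point method start from any interior point, and well chosen weights can make the path almost straight. We prove that no continuous formula always finds good weights. Consider any rule that computes the weights and the starting point, feasible or not, and that is continuous in the objective. Its dependence on the constraints and the ratios of its weights are arbitrary. We construct linear programs with $n$ variables on which following the resulting path to the optimum takes $2^{\Omega(n)}$ steps. The steps may have any direction and length, provided that the products $x_is_i$ stay within a prescribed factor of their targets. The same bound holds for primal feasible methods whose weights vary along the path independently of the objective, if they start with a gap at least as large as the range of the objective. The instances have exponentially long coefficients.

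*AMS 2010 Subject Classification:* 90C05, 90C51, 90C60.

*Key words:* weighted path-following method, primal-dual interior point method, linear programming, strongly polynomial algorithm, lower bound.

## 1. INTRODUCTION

Every strictly feasible primal-dual pair lies on a weighted central path [13]. This fact underlies weighted path-following methods for complementarity problems [8], target-following methods for linear programming [9], and the method of Kebbiche and Benterki for linearly constrained convex programming [10]. The last paper ends by asking how to choose the weights, the step lengths and the search directions so as to improve the complexity. The strongest form of this question is whether good choices give a number of iterations that is polynomial in the dimension alone. It is already meaningful for a linear objective, and we study that case.

For equal weights the answer is negative. Allamigeon, Benchimol, Gaubert and Joswig [1] found central paths that require exponentially many segments, and Allamigeon, Gaubert and Vandame [3] extended this result to self-concordant barriers. The same phenomenon occurs for Markov decision processes [16]. Conversely, the unweighted path can be followed in nearly the least possible number of segments, up to a polynomial factor [2, 6].

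In the lower bounds of [1, 3], the barrier parameter is bounded first, and the coefficients of the instance are then taken much larger. They do not cover weights that are computed from the instance and are as unbalanced as its coefficients. Such weights are not a technicality: for every nondegenerate linear program, some weights allow the path to be followed in one segment (Proposition 5.1).

In this paper, we prove lower bounds with no restriction on the ratios of the weights. Fix integers $d\ge4$ and $k\ge1$, and a factor $1/\gamma$ by which the products $x_is_i$ may differ from their targets. We obtain the following results.

- There is a polytope with $8d+16$ variables and four objectives with the following property. Let the weights and a perturbation of the cost vary continuously to zero, from a size at least the range of the objectives, in any way that does not depend on the objective. Then one of the four objectives requires $2^d/12$ straight steps to reach high accuracy (Theorem 4.1).
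- There is a polytope with $k(8d+16)+2$ variables with the following property. Take fewer than $(4/3)^k$ rules for choosing positive weights and a feasible or infeasible starting point, each continuous in the objective. Then a single objective requires $2^d/12$ straight steps from all of them (Theorem 4.2).

For steps along rational arcs of degree $D$, the bounds are divided by $D$. With zero weights, the first result applies to the parametric simplex method, for every starting vertex and every auxiliary objective. Black [5] proved such a bound for every auxiliary objective, with one fixed starting vertex and one objective.

The folding system in Section 3 is a variant of the recursion of [1], and is related to the polyhedral approximations of [4]. Comparing a center with an extremal feasible point is the idea behind the max central path of [2]. Our new ingredient is a coupling of copies of the folding system, in which every slack variable and every nonconstant linear function is driven along an exponentially long curve by one of four objectives.

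Section 2 defines the methods under study. Section 3 constructs the linear programs, and Section 4 proves the lower bounds. Section 5 gives two complementary examples, and Section 6 concludes.

We write $u^tv$ for the inner product, $e$ for the vector of ones and $X=\operatorname{diag}(x)$. Inequalities between vectors are componentwise. The range of $u$ on a polytope $P$ is $\omega(u)=\max_Pu^tx-\min_Pu^tx$.

## 2. A GENERAL WEIGHTED PATH-FOLLOWING METHOD

We consider the problem
$$\min\{c^tx:\ x\in P\},\qquad P=\{x\in\mathbb R^n:\ Ax=b,\ x\ge0\},$$
where $A$ has full row rank and $P$ is bounded and contains a positive point.

A *target* is a triple $(w,u,v)$ with $w\ge0$. It defines the perturbed optimality system
$$Ax=b+v,\qquad A^ty+s=c+u,\qquad Xs=w,\qquad (x,s)\ge0. \tag{2.1}$$
For $\gamma\in(0,1]$, the neighborhood $\mathcal N_\gamma(c;w,u,v)$ is the set of all $x$ for which some $(y,s)$ satisfies (2.1) with $Xs=w$ relaxed to
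$$\gamma w\le Xs\le w/\gamma .$$

A *schedule* is a continuous family of targets $(w(\mu),u(\mu),v(\mu))$, $0\le\mu\le1$, that vanishes at $\mu=0$. We write $\mathcal N_\gamma(\mu)$ for its neighborhoods.

**Generic algorithm**

- **Initialization.** Choose a schedule and a precision $\mu_*>0$. Set $\mu=1$ and take $x\in\mathcal N_\gamma(1)$.
- **While** $\mu>\mu_*$, vary $(x,\mu)$ continuously, with $x$ moving along one arc and $x\in\mathcal N_\gamma(\mu)$ throughout.

An *arc of degree $D$* is a curve whose coordinates are polynomials of degree at most $D$ divided by a common nonvanishing polynomial of degree at most $D$. It is traversed in one direction, possibly with pauses. Arcs of degree one are segments.

A *run down to $\mu_*$* is an execution of this algorithm, and its *steps* are its arcs. The arcs may be chosen with full knowledge of the problem, and $\mu$ need not be monotone.

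A *rule* for $(A,b)$ is a map $c\mapsto(r(c),u(c),v(c))$ with $r(c)>0$. It prescribes the schedule $\mu\mapsto\mu\,(r(c),u(c),v(c))$. Since $(A,b)$ is fixed, the dependence of a rule on the constraints is unrestricted.

*Remark* 2.1. These definitions include the following paths.

1. The weighted path of [10] through a strictly feasible pair $(x^0,s^0)$ corresponds to $r=X^0s^0$, $u=0$, $v=0$. The neighborhood used there is contained in ours with $\gamma=1/2$.
2. The infeasible path [11] through any positive pair corresponds to $r=X^0s^0$, $u=s^0-c$, $v=Ax^0-b$.
3. Target-following paths [9] are the schedules with $u=0$ and $v=0$.
4. The parametric simplex method follows the schedule $(0,\mu u,0)$.

In the first two cases, the rule is continuous whenever $(x^0,s^0)$ is a continuous function of $c$. Since $\gamma$ will be arbitrary, the weights may also be adapted during the run, in the spirit of [12], by any factor bounded in terms of $n$.

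## 3. A FAMILY OF LINEAR PROGRAMS

Fix $d\ge4$ and $\gamma\in(0,1]$. Put
$$N=2^d,\qquad B=2^{3d+17}\gamma^{-3},$$
choose an integer $T>B^3$, and let $\kappa=T^{-N}$. For an integer $\ell$ with $|\ell|\le N$, put
$$\lambda_\ell=T^{2\ell},\qquad \delta_\ell=2^{-d-1}\kappa T^\ell\le\tfrac12 .$$
Throughout, "odd $\ell$" and "even $\ell$" refer to integers in this range. There are $N$ odd ones.

Let $q_j=T^{2^{d-j}}$ for $1\le j\le d$, and $q_{d+1}=1$. For $a=(a_0,\dots,a_{d+1})$ and $\tau\in\mathbb R$, define the linear forms
$$p_0=\tau+\kappa^2a_0,\qquad p_j=\frac{a_{j-1}+p_{j-1}}{2q_j}\quad(1\le j\le d),\qquad h(a)=a_{d+1}.$$
Let $\mathcal K$ be the cone of all $(a,\tau)$ at which the following $2d+3$ forms are nonnegative:
$$q_ja_{j-1}-a_j,\quad q_jp_{j-1}-a_j\quad(1\le j\le d+1),\qquad h(a). \tag{3.1}$$
On $\mathcal K$, all $a_j$ and $p_j$ are nonnegative and $\|a\|_\infty\le T^Na_0$. Moreover $(0,1)\in\mathcal K$.

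**LEMMA 3.1.** *Let $(a,\tau)\in\mathcal K$ with $\tau\le1$.*

1) *We have $h(a)\le\sqrt{a_0}+\kappa a_0$.*

2) *If $\ell$ is even and $a_0\le\lambda_\ell$, then $h(a)\le2T^{\ell-1}$.*

*Moreover:*

3) *For each odd $\ell$ there is a vector $a^\ell$ with $a^\ell_0=\lambda_\ell$, $\kappa h(a^\ell)=\delta_\ell$, and $(a^\ell,\tau)\in\mathcal K$ for all $\tau\ge1/2$.*

*Proof.* 1) For $1\le j\le d$,
$$a_jp_j\le\min(a_{j-1},p_{j-1})\,\frac{a_{j-1}+p_{j-1}}2\le a_{j-1}p_{j-1}.$$
Hence $h(a)^2\le a_dp_d\le a_0(1+\kappa^2a_0)$.

For the other two parts, put $\ell_0=\ell$ and $\ell_j=2^{d-j}-|\ell_{j-1}|$ for $1\le j\le d$. Then $|\ell_j|\le2^{d-j}$, and the parity changes only at $j=d$. Thus $\ell_d=0$ for odd $\ell$, and $\ell_d=\pm1$ for even $\ell$.

2) We have $a_0\le T^{2\ell}$ and $p_0\le2$. By induction,
$$a_j\le2T^{\ell+\ell_j},\qquad p_j\le2T^{\ell-\ell_j}.$$
Therefore $h(a)\le\min(a_d,p_d)\le2T^{\ell-1}$.

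3) Take $a^\ell_j=2^{-j}T^{\ell+\ell_j}$ for $0\le j\le d$, and $a^\ell_{d+1}=2^{-d-1}T^\ell$. We claim that $p_j\ge2^{-j-1}T^{\ell-\ell_j}$. This holds for $j=0$. If it holds for $j-1$, then
$$\min(a^\ell_{j-1},p_{j-1})\ge2^{-j}T^{\ell-|\ell_{j-1}|},\qquad \max(a^\ell_{j-1},p_{j-1})\ge2^{-j}T^{\ell+|\ell_{j-1}|}.$$
The first inequality gives the two constraints of level $j$, and the second gives the claim for $j$. The constraints of level $d+1$ follow from $\ell_d=0$. □

Define $g$ by $g_0=1$ and $g_j=\frac12q_j\min(g_{j-1},p_{j-1}(g,0))$. All the forms (3.1) are positive at $(g,0)$. For an integer $R>0$, put $\bar a=Rg$ and
$$Q=\{z\in\mathbb R^{d+2}:\ (\bar a+z,1)\in\mathcal K,\ (\bar a-z,1)\in\mathcal K\}.$$
This polytope is symmetric about the origin and contains $\pm\bar a$. We put $\|f\|_Q=\max_{z\in Q}f^tz$.

**Conditions on the parameter $R$**

We take $R$ so large that, for every odd $\ell$:

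- (R1) $(\bar a-a^\ell,0)\in\mathcal K$;
- (R2) $\kappa\delta_\ell h(\bar a)\ge4$ and $\delta_\ell R>240\lambda_\ell$;
- (R3) $Q$ contains every $z$ with $\|z\|_\infty\le120\,T^N\lambda_\ell/\delta_\ell$.

This is possible because the forms (3.1) are positive at $(g,0)$ and nonnegative at $(0,1)$.

**The polytope and its four objectives**

The variables are $\tau_1,\tau_2\in\mathbb R$ with $\tau_1+\tau_2=1$, and $z_1,z_2\in\mathbb R^{d+2}$. For $\alpha\in\{1,2\}$ and $\sigma=\pm1$, let $\bar\alpha=3-\alpha$ and
$$a^{\alpha,\sigma}=\tau_\alpha\bar a+\sigma z_\alpha .$$
The polytope $P_d$ is defined by
$$(a^{\alpha,\sigma},\tau_\alpha)\in\mathcal K,\qquad \kappa h(a^{\alpha,\sigma})-\tau_{\bar\alpha}\ge0\qquad(\alpha=1,2,\ \sigma=\pm1). \tag{3.2}$$
These are $8d+16$ inequalities. Let $I_\alpha$ be the set of those with first index $\alpha$. We call the last inequality in (3.2) a *link*.

Since $h(a^{\alpha,1})+h(a^{\alpha,-1})=2\tau_\alpha h(\bar a)$, we have $\tau_\alpha\in[0,1]$ and $z_\alpha\in\tau_\alpha Q$. Hence $P_d$ is bounded. All its inequalities are strict at the point $\tau_1=\tau_2=\frac12$, $z_1=z_2=0$.

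We identify a point with its vector $x$ of slacks. Then $P_d=\{Ax=b,\ x\ge0\}$ with rational data and $n=8d+16$. Every affine function on $P_d$ is the restriction of a linear function of $x$, and we fix such extensions for the functions used below.

The four objectives $c^{\alpha,\sigma}$ are the functions $a_0^{\alpha,\sigma}$. By symmetry they have the same range, which we denote by $\Delta$.

## 4. COMPLEXITY OF THE METHOD

Once an objective $c^{\alpha,\sigma}$ is selected, we write
$$\lambda(x)=a_0^{\alpha,\sigma},\qquad \tau(x)=\tau_{\bar\alpha},\qquad \Phi(x)=T\tau(x)^2-\kappa^2\lambda(x).$$
The link of index $(\alpha,\sigma)$ reads $\tau(x)\le\kappa h(a^{\alpha,\sigma})$. We shall show that $\Phi$ changes sign exponentially often along a run. The proof rests on three lemmas.

**LEMMA 4.1.** *Select $(\alpha,\sigma)$, an odd $\ell$ and $\zeta\in Q$. The point $x'$ defined by*
$$\tau_{\bar\alpha}=\delta_\ell,\qquad z_{\bar\alpha}=\tfrac12\delta_\ell\zeta,\qquad a^{\alpha,\sigma}=a^\ell$$
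*belongs to $P_d$, and*
$$8\,\tau(x)\,x'_i\ge\delta_\ell\,x_i\qquad\text{for all }x\in P_d\text{ and }i\in I_{\bar\alpha}. \tag{4.1}$$

*Proof.* We have $\tau_\alpha=1-\delta_\ell\ge\frac12$. The inequalities of index $(\alpha,\sigma)$ hold by Lemma 3.1. Next,
$$(a^{\alpha,-\sigma},\tau_\alpha)=(\bar a-a^\ell,0)+(2\tau_\alpha-1)(\bar a,0)+\tau_\alpha(0,1)$$
belongs to $\mathcal K$ by (R1). The corresponding link holds because $\kappa h(\bar a-a^\ell)\ge8-\frac12$ by (R2).

Now let $i\in I_{\bar\alpha}$. Suppose first that $i$ corresponds to a form $F$ of (3.1). Since $F(\bar a\pm\zeta,1)\ge0$, we have $x'_i\ge\frac12\delta_\ell F(\bar a,1)\ge0$. At any $x\in P_d$, the two slacks given by $F$ are nonnegative and have sum $2\tau(x)F(\bar a,1)$. Hence $x_i\le2\tau(x)F(\bar a,1)$.

If $i$ is a link, the same argument and (R2) give
$$x'_i\ge\tfrac12\kappa\delta_\ell h(\bar a)-1\ge\tfrac14\kappa\delta_\ell h(\bar a),\qquad x_i\le2\tau(x)\kappa h(\bar a).$$
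In both cases $x'_i\ge0$ and (4.1) holds. □

The objective equals $\lambda_\ell$ at $x'$ and $R/2$ at the interior point given above. Hence $\Delta\ge R/4$, by (R2).

A cost perturbation $u$ can be written uniquely on $P_d$ as
$$u^tx=\beta_1\tau_1+f_1^tz_1+\beta_2\tau_2+f_2^tz_2 .$$
We put
$$V(u)=|\beta_1-\beta_2|+\|f_1\|_Q+\|f_2\|_Q .$$
This is a seminorm, and $\omega(u)\le2V(u)$.

**LEMMA 4.2.** *Let $\ell$ be odd, and let $w\ge0$ and $u$ satisfy*
$$e^tw+\delta_\ell V(u)=30\lambda_\ell. \tag{4.2}$$
*Then there is a pair $(\alpha,\sigma)$ such that every $x\in\mathcal N_\gamma(c^{\alpha,\sigma};w,u,0)$ satisfies*
$$\lambda(x)\le B\lambda_\ell,\qquad \tau(x)\ge\kappa T^\ell/B. \tag{4.3}$$

*Proof.* Write $W=e^tw$ and $V=V(u)$. We first derive estimates that hold for every choice of $(\alpha,\sigma)$ and $\zeta$.

Put $u_0=\beta_\alpha-\sigma f_\alpha^t\bar a$. Substituting $z_\alpha=\sigma(a^{\alpha,\sigma}-\tau_\alpha\bar a)$ gives, on $P_d$,
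$$u^tx=u_0+\tau(x)(\beta_{\bar\alpha}-u_0)+f_{\bar\alpha}^tz_{\bar\alpha}+\sigma f_\alpha^ta^{\alpha,\sigma}.$$
Since $\bar a\in Q$, we have $|\beta_{\bar\alpha}-u_0|+\|f_{\bar\alpha}\|_Q\le V$. By (R3) and (4.2),
$$|f_\alpha^ta^{\alpha,\sigma}|\le V\,\frac{\delta_\ell}{120\lambda_\ell}\,\lambda(x)\le\frac{\lambda(x)}4 .$$
Therefore, for $x\in P_d$ and the point $x'$ of Lemma 4.1,
$$u^tx\ge u_0-V\tau(x)-\tfrac14\lambda(x),\qquad u^tx'\le u_0+\Gamma+\tfrac14\lambda_\ell,$$
where
$$\Gamma=\delta_\ell\left(\beta_{\bar\alpha}-u_0+\tfrac12f_{\bar\alpha}^t\zeta\right)\le\delta_\ell V.$$

Let $x$ belong to the neighborhood, with dual slack $s$. Then
$$(c^{\alpha,\sigma}+u)^t(x'-x)=s^t(x'-x),\qquad s^tx\le W/\gamma .$$
It follows that
$$\tfrac34\lambda(x)+s^tx'\le V\tau(x)+\tfrac54\lambda_\ell+\Gamma+W/\gamma. \tag{4.4}$$

By (4.2), $\kappa V\le60\cdot2^dT^\ell$, and so $\kappa^2V\le60\cdot2^d/T\le\frac14$. The link and Lemma 3.1(1) now give
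$$V\tau(x)\le\kappa V\sqrt{\lambda(x)}+\kappa^2V\lambda(x)\le\tfrac12\lambda(x)+3600\cdot4^d\lambda_\ell .$$
Also $\Gamma+W/\gamma\le30\lambda_\ell/\gamma$. Substituting in (4.4), we obtain
$$\tfrac14\lambda(x)+s^tx'\le E\lambda_\ell,\qquad E=2^{2d+12}/\gamma. \tag{4.5}$$
As $4E\le B$, this proves the first inequality of (4.3). For the second one, we distinguish two cases.

*Case 1: $W\ge\gamma\lambda_\ell$.* Choose $\alpha$ so that $I_{\bar\alpha}$ carries at least half of the total weight. Take any $\sigma$, and $\zeta=0$. By (4.5) and (4.1),
$$8\tau(x)E\lambda_\ell\ge8\tau(x)\,s^tx'\ge\delta_\ell\sum_{i\in I_{\bar\alpha}}x_is_i\ge\tfrac12\delta_\ell\gamma^2\lambda_\ell .$$
Thus $\tau(x)\ge\gamma^2\delta_\ell/(16E)=\kappa T^\ell/B$.

*Case 2: $W<\gamma\lambda_\ell$.* Then $\delta_\ell V>29\lambda_\ell$. Put
$$G_\alpha=\beta_\alpha-\beta_{\bar\alpha}+\tfrac12\|f_{\bar\alpha}\|_Q .$$
The larger of $G_1$ and $G_2$ is at least $|\beta_1-\beta_2|$. It is also at least their mean, which is $\frac14(\|f_1\|_Q+\|f_2\|_Q)$. We can therefore choose $\alpha$ with $G_\alpha\ge V/5$.

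Choose $\sigma$ so that $u_0\ge\beta_\alpha$, and $\zeta\in Q$ so that $f_{\bar\alpha}^t\zeta=-\|f_{\bar\alpha}\|_Q$. Then $\Gamma\le-\delta_\ell V/5$. The left side of (4.4) is nonnegative, so
$$V\tau(x)\ge\tfrac15\delta_\ell V-\tfrac94\lambda_\ell\ge\tfrac1{10}\delta_\ell V .$$
Thus $\tau(x)\ge\delta_\ell/10\ge\kappa T^\ell/B$.

In both cases the choice of $(\alpha,\sigma)$ depends only on $(w,u,\ell)$. □

**LEMMA 4.3.** *Let $x\in P_d$.*

1) *If $x$ satisfies (4.3) for an odd $\ell$, then*
$$\Phi(x)>0,\qquad \lambda_{\ell-1}<\lambda(x)<\lambda_{\ell+1}. \tag{4.6}$$

2) *If $\lambda(x)=\lambda_\ell$ for an even $\ell$, then $\Phi(x)<0$.*

*Proof.* 1) Since $T>B^3$, we have $\Phi(x)\ge\kappa^2\lambda_\ell(T/B^2-B)>0$ and $\lambda(x)\le B\lambda_\ell<\lambda_{\ell+1}$. If $\lambda(x)\le\lambda_{\ell-1}$, then Lemma 3.1(2) gives $\tau(x)\le2\kappa T^{\ell-2}$, which contradicts (4.3).

2) Lemma 3.1(2) gives $\tau(x)\le2\kappa T^{\ell-1}$. Hence $\Phi(x)\le\kappa^2\lambda_\ell(4/T-1)<0$. □

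*Remark* 4.1. On an arc of degree $D$, the function $\Phi$ has the sign of a polynomial of degree at most $2D$. Such an arc contains at most $2D+1$ successive points at which the signs of $\Phi$ strictly alternate. Suppose that a run contains $M\ge2^{d-2}$ points with $\Phi>0$, and a point with $\Phi<0$ between any two consecutive ones. Then its number of steps is at least
$$\frac{2M-1}{2D+1}\ge\frac{2^d}{12D}.$$

We can now prove the two main results.

**THEOREM 4.1.** *Consider any schedule $(w(\mu),u(\mu),0)$ for $P_d$ with*
$$e^tw(1)+\omega(u(1))\ge\Delta .$$
*There are an objective among the four $c^{\alpha,\sigma}$ and a number $\mu_*>0$ such that every run down to $\mu_*$ in the neighborhoods $\mathcal N_\gamma(\mu)$, with arcs of degree $D$, has at least $2^d/(12D)$ steps.*

*Proof.* Let $\ell$ be odd. The continuous function $e^tw(\mu)+\delta_\ell V(u(\mu))$ vanishes at $\mu=0$. At $\mu=1$ it is at least
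$$\tfrac12\delta_\ell\Delta\ge\tfrac18\delta_\ell R>30\lambda_\ell .$$
Hence (4.2) holds at some $\mu_\ell\in(0,1)$, and Lemma 4.2 assigns an objective to $\ell$. One objective is assigned to a set $\Lambda$ of at least $2^{d-2}$ odd integers. Select it, and put $\mu_*=\min_\ell\mu_\ell$.

A run down to $\mu_*$ passes through each value $\mu_\ell$. For every $\ell\in\Lambda$, it therefore contains a point satisfying (4.6). Arrange these points in the order of the run.

Consider two consecutive ones, with indices $\ell<\ell'$ in either order. By (4.6) and continuity, $\lambda$ takes the value $\lambda_{\ell+1}$ between them. At that point $\Phi<0$, by Lemma 4.3(2). Remark 4.1 completes the proof. □

**COROLLARY 4.1.** *Let $u$ be nonconstant on $P_d$. For one of the four objectives $c$, the parametric simplex method that follows the minimizers of $c+\nu u$, as $\nu$ decreases from $+\infty$ to $0$, traverses at least $2^d/12$ edges.*

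*Proof.* Scale $u$ so that $\omega(u)\ge\Delta$, and apply Theorem 4.1 to the schedule $(0,\mu u,0)$. □

We next allow the weights to depend on the objective, and the iterates to be infeasible. For $k\ge1$, let
$$P_{d,k}=P_d\times\dots\times P_d\times\{x_{n-1}+x_n=1,\ x_{n-1},x_n\ge0\},\qquad n=k(8d+16)+2,$$
with $k$ copies of $P_d$. Let $\bar c$ be the objective $x_n$. For a list $J$ of $k$ pairs $(\alpha,\sigma)$, let $c^J$ be the sum of the corresponding objectives on the $k$ copies. There are $4^k$ such lists.

The last factor is included so that continuity is needed only at a nonconstant objective. A rule that normalizes $c$ would usually be discontinuous at $c=0$.

**THEOREM 4.2.** *Consider a rule for $P_{d,k}$ that is continuous at $\bar c$. For all but at most $3^k$ lists $J$, the following holds for every sufficiently small $\xi>0$. For the objective $c=\bar c+\xi c^J$, every run down to $\xi^2$ in the neighborhoods $\mathcal N_\gamma(\mu)$ of the rule, with arcs of degree $D$, has at least $2^d/(12D)$ steps.*

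*In particular, for any collection of fewer than $(4/3)^k$ such rules, one objective requires this number of steps from all of them.*

*Proof.* Consider one copy of $P_d$. Let $\bar r>0$ and $\bar u$ be the components of $r(\bar c)$ and $u(\bar c)$ on this copy. For odd $\ell$, put
$$\nu_\ell=\frac{30\lambda_\ell}{e^t\bar r+\delta_\ell V(\bar u)} .$$
These numbers increase strictly with $\ell$, and $(\nu_\ell\bar r,\nu_\ell\bar u)$ satisfies (4.2). By Lemma 4.2, some pair $(\alpha,\sigma)$ is assigned to a set $\Lambda$ of at least $2^{d-2}$ odd integers. Fix one such pair and call it the *hard pair* of the copy.

Exactly $3^k$ lists avoid the hard pair in every copy. Let $J$ be any other list. Select a copy in which $J$ has the hard pair, and restrict all vectors and constraints to this copy. A point $x\in\mathcal N_\gamma(\xi\nu)$, with its dual variables divided by $\xi$, satisfies
$$\begin{gathered}Ax=b+\xi\nu\,v(c),\qquad A^ty+s=c^{\alpha,\sigma}+\nu\,u(c),\\ \gamma\nu\,r(c)\le Xs\le\nu\,r(c)/\gamma,\qquad (x,s)\ge0.\end{gathered} \tag{4.7}$$

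We claim that the following two statements hold for all sufficiently small $\xi$.

(i) If $\ell\in\Lambda$ and $\nu=\nu_\ell$, every solution of (4.7) satisfies (4.6).

(ii) If $0\le\nu\le\nu_{N-1}$, every solution of (4.7) with $\lambda(x)=\lambda_\ell$ for an even $\ell$ satisfies $\Phi(x)<0$.

Suppose that one of them fails along a sequence $\xi\to0$. We may assume that $\ell$ is fixed. By continuity of the rule, the right side of the first equation tends to $b$. Since $P_d$ is bounded, the points $x$ are bounded, and we may assume that they converge to a point of $P_d$. If (ii) fails, this limit contradicts Lemma 4.3(2).

Suppose that (i) fails. Since $A$ has full row rank, there are points $\hat x$ with $A\hat x=Ax$ that converge to a positive point of $P_d$. The numbers
$$s^t\hat x=s^tx+(c^{\alpha,\sigma}+\nu_\ell u(c))^t(\hat x-x)$$
are bounded. Hence $s$ and $y$ are bounded. Passing to a subsequence, we see that the limit of $x$ belongs to $\mathcal N_\gamma(c^{\alpha,\sigma};\nu_\ell\bar r,\nu_\ell\bar u,0)$. By Lemmas 4.2 and 4.3, it satisfies the strict inequalities (4.6). This is a contradiction, and the claim follows.

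Take $\xi$ so small that also $\xi^2<\xi\nu_\ell<1$ for every odd $\ell$. Given a run, mark for each $\ell\in\Lambda$ the first point at which $\mu=\xi\nu_\ell$. The marked points occur in decreasing order of $\ell$, and $\Phi>0$ at each of them by (i).

Let $\ell<\ell'$ be consecutive elements of $\Lambda$. Consider the part of the run that ends at the marked point of $\ell$ and begins at the last previous point with $\mu=\xi\nu_{\ell'}$. It lies between the two marked points, and $\mu\le\xi\nu_{\ell'}$ on it. By (i), the function $\lambda$ takes the value $\lambda_{\ell+1}$ on this part. By (ii), $\Phi<0$ there. Remark 4.1 gives the bound.

Finally, fewer than $(4/3)^k$ rules have together fewer than $4^k$ exceptional lists. Take a list that is exceptional for none of them, and a common small $\xi$. □

*Remark* 4.2. For $k=1$, the bound is $2^{(n-18)/8}/(12D)$. Thus no method of Section 2 that uses a continuous rule, a width $\gamma$ depending only on $n$, and arcs of polynomial degree is strongly polynomial. The exponent has the right order, since the unweighted path can be followed in $O(2^nn^{3/2}\log n)$ iterations [2]. For $k=d$, the bound $2^{\Omega(\sqrt n)}$ survives an arbitrary, possibly discontinuous, selection among $2^{\Omega(\sqrt n)}$ continuous rules.

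## 5. EXAMPLES

**Example with ideal weights**

The following observation shows that some hypothesis on the rule is necessary.

**PROPOSITION 5.1.** *Suppose that the problem has an optimal basis $\mathcal B$, with primal and dual solutions such that $x_i^*>0$ for $i\in\mathcal B$ and $s_i^*>0$ for $i\notin\mathcal B$. Let $\gamma<1$, and let $x^0$ be any strictly feasible point. Then there is a strictly feasible dual slack $s^0$ such that the segment from $x^0$ to $x^*$ is a run for the schedule $(\mu X^0s^0,0,0)$.*

*Proof.* Let $x(\mu)=(1-\mu)x^*+\mu x^0$. For $\varepsilon>0$, let $s(\mu)$ be the unique solution of $A^ty+s=c$ with
$$s_i(\mu)=\varepsilon\mu x_i^0/x_i(\mu)\qquad(i\in\mathcal B).$$
Put $s^0=s(1)$. As $\varepsilon\to0$, we have $s(\mu)\to s^*$ uniformly on $[0,1]$.

For $\mu>0$, the ratio of $x_i(\mu)s_i(\mu)$ to $\mu x_i^0s_i^0$ equals $1$ if $i\in\mathcal B$, and equals $s_i(\mu)/s_i(1)$ otherwise. For small $\varepsilon$, it lies in $[\gamma,1/\gamma]$ and $s(\mu)>0$. □

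**Example with short coefficients**

The coefficients of $P_d$ have exponential length. This is unavoidable in Section 4, because equal weights give a polynomial bound in the bit model. Unbalanced weights, however, can be exponentially bad on short data.

For linear programs, let $\eta=\min r_i/\max r_i$. The weighted path can be followed in $O(\sqrt{n/\eta}\,\log(1/\varepsilon))$ iterations [9], and the bound of [10] also contains the reciprocal of the smallest weight. We show that the exponent $1/2$ cannot be improved. Related effects are known for paths near the boundary [14] and for repeated constraints [7]. We use the sawtooth expansion of the parabola [15].

Consider the problem of maximizing $S=\sum_{j=1}^d4^{-j}g_j$ subject to
$$g_0\ge0,\qquad g_d\ge0,\qquad g_j\le2g_{j-1},\qquad g_j\le2-2g_{j-1}\quad(1\le j\le d).$$
It has $n=2d+2$ slacks. Give weight $1$ to the slack $g_0$, and weight $\eta=4^{-d}$ to all the others. Let $r$ be this vector.

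**PROPOSITION 5.2.** *If $16n\eta\le\gamma^2$, every polygonal run for the schedule $(4\mu r/\gamma,0,0)$ down to $\mu_*=\gamma^2/512$ has at least $\gamma/(18\sqrt{n\eta})$ steps.*

*Proof.* At a feasible point, all $g_j$ lie in $[0,1]$. Put $\varphi(g)=g(1-g)$. We have
$$\varphi(g_{j-1})\ge\tfrac14\big(g_j+\varphi(g_j)\big),$$
with equality when $g_j=2\min(g_{j-1},1-g_{j-1})$. Hence $S\le\varphi(g_0)$ at every feasible point. Moreover, for each $g_0\in[0,1]$ some feasible point has $S\ge\varphi(g_0)-\eta/4$.

On the run, the products $x_is_i$ of the light slacks have sum at most $4n\eta/\gamma^2\le\frac14$. Apply the identity $c^t(x'-x)=s^t(x'-x)$ to the feasible point just described, with the same $g_0$. This gives
$$0\le\varphi(g_0)-S\le5n\eta/\gamma^2 .$$
If $g_0$ changes by $\rho$ along a segment of the run, then $\varphi(g_0)-S\ge\rho^2/4$ at its midpoint. Hence $|\rho|\le2\sqrt{5n\eta}/\gamma$.

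At $\mu=1$, the dual slack of $g_0$ is at least $4$. Comparison with the point $(1,0,\dots,0)$ gives $4(1-g_0)\le S+\frac14\le\frac12$, so $g_0\ge\frac78$.

At $\mu_*$, we have $x^ts\le\frac1{64}$. The point $(\frac12,1,0,\dots,0)$ has $S=\frac14$. Hence $(g_0-\frac12)^2\le\frac14-S\le\frac1{64}$, so $g_0\le\frac58$.

Thus $g_0$ changes by at least $\frac14$ during the run, and the bound follows. □

For fixed $\gamma$, reducing the gap by a constant factor therefore takes $\Omega(2^d/\sqrt d)$ steps, although the data and the weights have $O(d)$ bits each.

## 6. CONCLUSION

We have shown that weighted path-following needs exponentially many steps in the worst case whenever the weights and the starting point depend continuously on the objective. This holds for feasible and infeasible paths, for weights of arbitrary ratios, and for all step lengths and directions that stay within a prescribed factor of the targets. Good weights exist for every nondegenerate problem, but a strongly polynomial method of this kind would have to select them by discontinuous decisions, or revise them substantially during the run.

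Our results do not exclude such methods. The following questions remain open:

– Does Theorem 4.1 extend to infeasible schedules that are not linear in $\mu$?

– Can both the number of rules and the number of steps in Theorem 4.2 be $2^{\Omega(n)}$?

– Is there a natural adaptive choice of weights with a subexponential number of steps, independent of the size of the coefficients?
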